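# The Beamforming Gain of the Symmetric Z-Gaussian Cognitive Interference Channel with Many Cognitive Users

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the Z-Gaussian cognitive interference channel with sufficiently strong interference, one cognitive transmitter helps the primary user as much as a second broadcast antenna would. This work asks whether $K$ cognitive transmitters likewise provide the $K^2$ power gain of an antenna array, and shows that they do not. Let all of them have cross gain $b$, power $P$ and a fixed rate $0<R<\log(1+P)$, and let $\tau$ solve $\tau\log(1+P/\tau)=R$. As $K\to\infty$ with fixed primary power, the largest primary rate is
$$(2-\tau)\log K-\log\log K+\log b^2+O(1),$$
uniformly for $b$ bounded away from zero. For $P\ge1$ the constant is determined as well, which gives capacity to within a vanishing gap. The converse rests on a lower bound on the entropy of a noisy sum of independent codewords that holds for all codes and block lengths.

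## I. INTRODUCTION

A cognitive transmitter that knows the primary message can beamform with the primary transmitter while carrying traffic of its own. Rini, Tuninetti and Devroye [1] showed that this works remarkably well in the Z-channel. For a large enough cross gain, the two transmitters attain the dirty-paper region of a two-antenna broadcast channel (BC), with the full coherent gain.

An array of $K$ antennas with individual power constraints has a gain of order $K^2$. We ask how much of this gain survives when each antenna belongs to a different cognitive user, who knows the primary message but not the messages of the other cognitive users.

### A. Past work

**One cognitive user:** The cognitive interference channel was introduced in [2], and its Gaussian capacity in weak interference was found in [3], [4]. Our starting point is [1, Th.3], obtained independently in [5, Cor.4]. There the primary receiver decodes the cognitive message, and this replaces dirty-paper coding at the transmitters.

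**Many cognitive users:** The model below is the symmetric case of the cognitive many-to-one channel of Zhu and Gastpar [6]. They gave inner bounds based on dirty-paper coding and on decoding sums of lattice codewords. Other multi-user models are surveyed in [7]. Without cognition, Bresler, Parekh and Tse [8] found the capacity of the many-to-one channel to within $(2K+5)\log K$ bits per user, and [6] has sharper results in some symmetric regimes. We know of no earlier outer bound for the cognitive channel that excludes a gain of order $K^2$ at a fixed rate $R<\log(1+P)$.

**Entropy of sums:** To exclude it, one must show that the entropy of the aggregate interference grows with $K$ however the codes are aligned. The entropy power inequality (EPI) gives no such growth for codes of fixed rate. Quantitative central limit theorems such as [9]–[11] assume a Poincaré inequality or log-concavity, or have constants that grow with the dimension. Here the summands are arbitrary codewords, and the dimension tends to infinity before $K$ does.

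We borrow three ideas from this literature:

- orthogonal decomposition of the score [9], [12];
- the scale-by-scale study of entropy under convolution, carried out in fixed dimension by Hochman [13];
- the use of transport inequalities in interference converses, due to Polyanskiy and Wu [14].

### B. Contributions and Paper Organization

There are two main results.

1) We bound from below the entropy of a noisy sum of $K$ independent random vectors, in terms of their average power and average rate only. The bound is dimension-free. It yields an outer bound that, at every fixed $0<R<\log(1+P)$, improves on the BC bound by an amount that diverges with $K$.

2) For the symmetric channel at such a rate, we show that the beamforming gain has order $K^{2-\tau}/\log K$. For $P\ge1$, and in part of the range $P<1$, a nested lattice scheme meets the outer bound up to $o(1)$ as $K\to\infty$.

Section II gives the model and Section III the outer bound. Section IV proves the capacity result, Section V evaluates an example, and Section VI concludes. The entropy bound is proved in the Appendix. Logarithms are natural and $\bar\alpha=1-\alpha$.

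## II. CHANNEL MODEL

### A. The Z-Channel with $K$ Cognitive Users

The complex-valued channel has outputs
$$Y_k=X_k+Z_k,\quad k\in[1:K],\qquad Y_0=X_0+b\sum_{k=1}^KX_k+Z_0,$$
where $b>0$ and the noises are proper Gaussian with unit variance. Any phases of the cross gains can be absorbed by the cognitive pairs.

The messages $W_0,\dots,W_K$ are independent and uniform. The primary transmitter sends $X_0^N(W_0)$ with average power at most $P_0$. Cognitive transmitter $k$ sends $X_k^N(W_k,W_0)$ with average power at most $P$. Receiver $k\in[0:K]$ must recover $W_k$ with vanishing average error probability. For $K=1$ this is the Z-channel of [1].

Let $C_K(R)$ be the largest $R_0$ such that $(R_0,R,\dots,R)$ is in the capacity region. Throughout, $P$, $P_0$ and $0<R<\log(1+P)$ are fixed. Define $\tau\in(0,1)$ and $q$ by
$$\tau\log(1+P/\tau)=R,\qquad q=P/\tau. \tag{1}$$
Thus $\tau$ is the smallest fraction of time in which a cognitive user can deliver its rate, and $q$ is its power during that time. We also set
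$$c=\log(1+q)-\frac q{1+q}>0,\qquad \gamma=(1+q)c, \tag{2}$$
$$t_*=\inf_{1/2<\alpha<1}\{\alpha^2+\bar\alpha^2q\}=\begin{cases}q/(1+q),&q\ge1,\\ (1+q)/4,&q<1.\end{cases} \tag{3}$$

### B. The Broadcast Benchmark

If all transmitters know all messages, the channel becomes a BC. Each cognitive antenna can then spend power $P-x$ on its own message and power $x$ on a common beam. The beam is dirty-paper coded [15] against the aggregate interference, and the cognitive receivers treat it as noise. This achieves
$$R_0=\log\Big(1+\big(\sqrt{P_0}+bK\sqrt{x}\big)^2\Big),\qquad x=(1+P)e^{-R}-1>0. \tag{4}$$

**Remark:** When is (4) attained without full cooperation? For $K=1$, [1, Th.3] states that (4) equals $C_1(R)$ whenever $b\ge\sqrt{1+P_0(1+P)}+\sqrt{P_0P}$. For large $K$, (4) is $\log(b^2K^2)+O(1)$, so no outer bound that lets the transmitters cooperate fully can detect a loss in the order of the gain.

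## III. OUTER BOUND

What the BC bound discards is that the cognitive codewords are independent given $W_0$. We first quantify the effect of this independence.

Let $X_1,\dots,X_K$ be independent zero-mean vectors in $\mathbb R^d$ with finite second moments. Let $S=\sum_kX_k$, and let $Z\sim\mathcal N(0,\mathbf I)$ be independent of them. For any $q>0$, with $c$ and $t_*$ as in (2) and (3), put
$$p=\frac1{Kd}\sum_k\mathbb E\|X_k\|^2,\qquad r=\frac2{Kd}\sum_kI(X_k;X_k+Z),\qquad \theta=\frac1c\Big(r-\frac p{1+q}\Big).$$
If each $X_k$ is white Gaussian with variance $q$ on a fraction of the coordinates and zero elsewhere, then $\theta$ is that fraction.

**Theorem 1. Entropy of the aggregate interference.**

*(a) For all $K$, $d$ and $b\ge1$,*
$$\frac2dI(S;bS+Z)\ge\theta\log K-\frac{3p+4}c. \tag{5}$$

*(b) Let $0<b_0\le1$. There are $K_0$ and $\epsilon_K\to0$, depending only on $q$ and $b_0$, such that for all $K\ge K_0$, all $d$ and all $b\ge b_0$,*
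$$\frac2dI(S;bS+Z)\ge\theta\log\Big(Kq\min\{b^2,1/t_*\}\Big)-\epsilon_K. \tag{6}$$

The proof is in the Appendix. We now return to the channel, with $q$ as in (1).

**Corollary 2. Outer bound for $K$ cognitive users.** *We have*
$$C_K(R)\le\max_{0\le x\le P}\Big\{\log\Big(1+\big(\sqrt{P_0}+bK\sqrt x\big)^2+b^2K(P-x)\Big)-\Big(\tau+\frac x\gamma\Big)\ell\Big\}+\eta \tag{7}$$
*in each of the following cases:*

*(a) $b\ge1$, $\ \ell=\log K$ and $\eta=(3P+4)/c$;*

*(b) $b\ge b_0$, $\ K\ge K_0$, $\ \ell=\log(Kq\min\{b^2,1/t_*\})\ge0$ and $\eta=\epsilon_K$.*

*Proof:* For a code of length $N$, let $\mu_k=\mathbb E[X_k^N|W_0]$ and
$$x=\frac1{KN}\sum_{k=1}^K\mathbb E\|\mu_k\|^2\in[0,P].$$
Identify $\mathbb C^N$ with $\mathbb R^d$, $d=2N$, and scale all signals by $\sqrt2$. For each value of $W_0$, Theorem 1 applies to the vectors $X_k^N-\mu_k$.

Averaged over $W_0$, their parameters satisfy $\mathbb Ep\le P-x$ and, by Fano's inequality, $\mathbb Er\ge R-o_N(1)$. Since $R-P/(1+q)=\tau c$, we get $\mathbb E\theta\ge\tau+x/\gamma-o_N(1)$. Hence
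$$\frac1N\big[h(Y_0^N|W_0)-h(Z_0^N)\big]\ge\Big(\tau+\frac x\gamma\Big)\ell-\eta-o_N(1).$$

The vector $X_0^N+b\sum_k\mu_k$ has power at most $(\sqrt{P_0}+bK\sqrt x)^2$. The centered codewords are orthogonal to it and to one another. So $\frac1N[h(Y_0^N)-h(Z_0^N)]$ is at most the logarithm in (7). Subtracting the two bounds and applying Fano's inequality to $W_0$ proves (7). ∎

## IV. NEW CAPACITY RESULT

Define
$$\Phi_K=\log\frac{\gamma\, b^2K^2}{e\log K}-\tau\log\Big(K\min\{b^2q,\ 1+q\}\Big). \tag{8}$$

**Theorem 3. Capacity with many cognitive users.** *Fix $P$, $P_0$, $0<R<\log(1+P)$ and $0<b_0\le1$. The following hold as $K\to\infty$, uniformly in $b\ge b_0$.*

*If $q\ge1$, which is the case for every $R$ when $P\ge1$, or if $b^2\le4/(1+q)$, then*
$$C_K(R)=\Phi_K+o(1). \tag{9}$$
*In the remaining case,*
$$-o(1)\le C_K(R)-\Phi_K\le\tau\log\frac{(1+q)^2}{4q}+o(1). \tag{10}$$
*In all cases, $C_K(R)=(2-\tau)\log K-\log\log K+\log b^2+O(1)$.*

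*Proof:* **Converse.** Use Corollary 2(b), in which $\ell=\log K+O(1)$. The argument of the logarithm in (7) is at most $b^2K^2y$, where $y=x+A/K$ and
$$A=(1+P_0)/b_0^2+2\sqrt{P_0P}/b_0+P.$$
For all $y>0$ we have $\log y-y\ell/\gamma\le\log(\gamma/(e\ell))$, and $A\ell/K\to0$. Therefore
$$C_K(R)\le\log\frac{\gamma\, b^2K^2}{e\log K}-\tau\log\Big(K\min\{b^2q,\ q/t_*\}\Big)+o(1).$$
By (3), $q/t_*$ equals $1+q$ for $q\ge1$ and $4q/(1+q)\le1+q$ for $q<1$. This gives the upper bounds in (9) and (10).

**Encoding.** We use lattice dirty-paper coding [16] with the same lattices for all users, as in [6]. The primary receiver, however, does not decode a lattice sum first. It decodes its own message using the true law of the interference.

Fix $0<x<P$ and $0<\tau'\le1$. Put $q'=(P-x)/\tau'$ and $\alpha=q'/(1+q')$. By [17], there are nested lattices $\Lambda_c\subset\Lambda_f$ in $\mathbb C^m\cong\mathbb R^{2m}$ with the following properties as $m\to\infty$. If $U_0$ is uniform on the Voronoi cell of $\Lambda_c$, then
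$$\mathbb E\|U_0\|^2=mq',\qquad h(U_0)=m\log(\pi eq')-o(m),$$
$$\log|\Lambda_f/\Lambda_c|=m\log(1+q')+o(m).$$
Moreover, a uniform coset $T\in\Lambda_f/\Lambda_c$ can be recovered with vanishing error probability from $(T+\alpha Z-\bar\alpha U_0)\bmod\Lambda_c$, where $T$, $U_0$ and the channel noise $Z$ are independent. The volume $v$ of a cell of $\Lambda_f$ thus satisfies $\log v=m\log(\pi e\alpha)+o(m)$.

We treat blocks of $m$ channel uses as letters. The message $W_0$ selects a random codeword with i.i.d. letters $V\sim\mathcal{CN}(0,\mathbf I)$, and $W_k$ selects a random codeword with i.i.d. uniform letters $T_k\in\Lambda_f/\Lambda_c$. The primary transmitter is silent.

In a fraction $1-\tau'$ of the blocks, every cognitive user sends $\sqrt xV$. These blocks support a primary rate of at least $\log(b^2K^2x)$. In the other blocks, user $k$ sends
$$X_k=\sqrt xV+U_k,\qquad U_k=(T_k-\alpha\sqrt xV-D_k)\bmod\Lambda_c,$$
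where the $D_k$ are independent uniform dithers known to all terminals. The $U_k$ are then i.i.d. copies of $U_0$, independent of $V$ and of the $T_k$. The average power is $x+\tau'q'=P$.

**Cognitive decoding.** Receiver $k$ forms
$$(\alpha Y_k+D_k)\bmod\Lambda_c=(T_k+\alpha Z_k-\bar\alpha U_k)\bmod\Lambda_c.$$
By Fano's inequality, the rate it supports tends to $\tau'\log(1+q')$ as $m\to\infty$.

**Primary decoding.** Write $[\,\cdot\,]$ for reduction modulo $\Lambda_f$. Let $U=\sum_{k=1}^KU_k$ and $S=K\sqrt xV+U$, so that $Y_0=bS+Z_0$. The primary receiver knows
$$\Delta=\Big[-\sum_kD_k\Big]=[U+\alpha K\sqrt xV]=[\alpha S+\bar\alpha U].$$
The channel from $V$ to $(Y_0,\Delta)$ is memoryless over blocks, and
$$I(V;Y_0,\Delta)\ge h(Y_0)-h(Y_0|V,\Delta)-I(\Delta;Y_0). \tag{11}$$
We bound the three terms in turn.

First, $h(Y_0)\ge m\log(\pi e\,b^2K^2x)$, because $V$ is independent of $(U,Z_0)$.

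Second, $(V,\Delta)$ determines $[U]$, which is uniform on a cell of $\Lambda_f$. So
$$H(U|V,\Delta)\le H(U\,|\,[U])=h(U)-\log v\le m\log\big(K(1+q')\big)+o(m).$$
The entropy $h(Y_0|V,\Delta)$ is at most $h(Z_0)+H(U|V,\Delta)$, and also at most $h(bU+Z_0)$. Hence
$$h(Y_0|V,\Delta)\le m\log\Big(\pi e\min\{1+b^2Kq',\ K(1+q')\}\Big)+o(m).$$

Third,
$$I(\Delta;Y_0)\le I(\Delta;S)=\log v-h([\bar\alpha U]\,|\,S)\le I(U;S)+\log v-h([\bar\alpha U]).$$
Since $V$ is Gaussian, $I(U;S)\le m\log(1+q'/(Kx))$. Take $U_0$ independent of $U$, so that $[U_0+\bar\alpha U]$ is uniform. Then
$$\log v-h([\bar\alpha U])=I(U_0;[U_0+\bar\alpha U])\le h(U_0+\bar\alpha U)-h(\bar\alpha U)\le m\log\Big(1+\frac1{\bar\alpha^2K}\Big)+o(m).$$
The last step uses $h(U)\ge m\log(\pi eKq')-o(m)$, which follows from the EPI.

Inserting these bounds in (11) and letting $m\to\infty$, we obtain the primary rate
$$\log(b^2K^2x)-\tau'\log\min\{1+b^2Kq',\,K(1+q')\}-\tau'\log\Big[\Big(1+\frac{q'}{Kx}\Big)\Big(1+\frac{(1+q')^2}K\Big)\Big]. \tag{12}$$
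To get a deterministic code, back off the power slightly, replace any codeword that violates the constraint by zero, and fix a good realization of the codebooks and dithers. Violations have vanishing probability by the law of large numbers.

**Choice of parameters.** Take $x=\gamma/\log K$, and choose $\tau'$ so that $\tau'\log(1+q')=R$. The partial derivatives of $\tau\log(1+P/\tau)$ in $\tau$ and $P$ are $c$ and $1/(1+q)$. For large $K$, therefore,
$$\tau'=\tau+x/\gamma+O(x^2)<1,\qquad q'=q+O(x).$$
Thus $\tau'\log K=\tau\log K+1+o(1)$, and (12) equals $\Phi_K+o(1)$ uniformly in $b\ge b_0$. ∎

**Remark:** Can stronger interference restore the result of [1]? Not for large $K$. By (4) and Theorem 3, full cooperation exceeds $C_K(R)$ by at least $\tau\log K+\log\log K-O(1)$. This holds uniformly in $b\ge b_0$, even if $b$ grows arbitrarily fast with $K$.

**Remark:** What if the $K$ users do not know $W_0$? Fix $b$, let $P_0/K\to\infty$, and assume $q\ge1$ or $b^2\le4/(1+q)$. Then the largest rate of user 0 in this ordinary many-to-one channel is
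$$\log P_0-\tau\log\big(K\min\{b^2q,1+q\}\big)+o(1).$$
For the converse, $Y_0$ has average variance at most $1+P_0+b^2KP$, and (6) applies with $\theta\ge\tau-o_N(1)$. For achievability, take $x=0$, $\tau'=\tau$ and $X_0=\sqrt{P_0}V$ above. Now $V$ is independent of $(U,\Delta)$, so $h(Y_0|\Delta)\ge m\log(\pi eP_0)$, while the bound on $h(Y_0|V,\Delta)$ is unchanged.

## V. NUMERICAL EXAMPLE

Let $P=P_0=5$ and $b=11$, so that [1, Th.3] applies when $K=1$. Let $R=\frac12\log11$, about 1.73 bits. Then $\tau=1/2$, $q=10$ and $\gamma\approx16.4$. As $K\to\infty$, the effective primary signal-to-noise ratio $e^{R_0}$ behaves as follows.

| Strategy | $e^{R_0}$ |
|---|---|
| Full cooperation, (4) | $97.9\,K^2$ |
| Capacity, (9) | $220\,K^{3/2}/\log K$ |
| Scheme of Section IV with the interference treated as Gaussian noise | $21.0\,K^{3/2}/\log K$ |

Exploiting the lattice structure is worth about 3.4 bits here, but it cannot change the exponent $3/2$. These are limiting constants. The beam power in the scheme decays only as $1/\log K$, so they should not be read as predictions for moderate $K$.

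## VI. CONCLUSION

The equivalence between a cognitive transmitter and a broadcast antenna does not extend to large symmetric arrays. Whatever codes are used, the aggregate interference costs the primary user $\tau\log K$ to first order, and the beamforming gain has order $K^{2-\tau}/\log K$. For $P\ge1$, a common nested lattice code used during a common fraction of the time is optimal up to a vanishing gap. When $q<1$ and $b^2>4/(1+q)$, we have determined the constant term only to within the gap in (10).

## APPENDIX

We prove Theorem 1. Write $\overline{\rm tr}=\frac1d{\rm tr}$, and apply scalar functions to symmetric matrices through their eigenvalues. Let $\mathbf J_t$ be the Fisher information matrix of $S+\sqrt tZ$, so that $0\prec\mathbf J_t\preceq\mathbf I/t$. Put
$$\delta(t)=1-t\,\overline{\rm tr}\,\mathbf J_t\in[0,1].$$
One may think of $\delta(t)$ as the fraction of dimensions that $S$ fills at noise level $t$. By de Bruijn's identity,
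$$\frac2dI(S;bS+Z)=\int_{1/b^2}^\infty\delta(t)\,\frac{dt}t. \tag{13}$$

Let $\mathbf M_k(u)=\mathbb E\,{\rm Cov}(X_k\,|\,X_k+\sqrt uZ)$ be the minimum mean-square error matrix of user $k$. Set $\mathbf M(u)=\frac1K\sum_k\mathbf M_k(u)$ and $\boldsymbol\Sigma=\frac1K\sum_k{\rm Cov}(X_k)$. Then $\mathbf M(u)\preceq\boldsymbol\Sigma$ and $\overline{\rm tr}\,\boldsymbol\Sigma=p$.

### A. A Fisher Information Inequality

Stam's inequality divides the noise among the summands, giving each a variance $t/K$. At that level a codeword may be decodable, and then the inequality says nothing. The next lemma lets all $K$ summands share one noise component, of variance as large as $t/\sqrt K$.

**Lemma 4.** *For $0<u\le t$,*
$$\mathbf J_t^{-1}\succeq t\,\mathbf I+\min\{K,\ t^2/u^2\}\,\mathbf M(u).$$

*Proof:* Write the noise as $\Xi=\Xi'+\Xi''$, with independent white Gaussian parts of variances $u$ and $t-u$. Let $\mathbf J=\mathbf J_t$ and $\psi=\mathbb E[\Xi\,|\,S+\Xi]/t$. This is minus the score of $S+\Xi$, so
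$$\mathbb E\psi=0,\qquad \mathbb E\psi\psi^T=\mathbf J,\qquad \mathbb E\psi\Xi^T=t\mathbf J.$$
Fix $w\in\mathbb R^d$ and let $f=w^T(\psi-\mathbf J\Xi)$. Then
$$\mathbb Ef=0,\qquad\mathbb E[f\Xi]=0,\qquad\mathbb Ef^2=w^T(\mathbf J-t\mathbf J^2)w. \tag{14}$$
We bound the second moment of $g_k=\mathbb E[f|X_k,\Xi']$ from both sides.

Let $f_0=\mathbb E[f|\Xi]$ and $f_k=\mathbb E[f|X_k,\Xi]-f_0$. By independence these are projections of $f$ on mutually orthogonal subspaces, so $\sum_{k=0}^K\mathbb Ef_k^2\le\mathbb Ef^2$. Also
$$g_k=\mathbb E[f_0|\Xi']+\mathbb E[f_k|X_k,\Xi'],$$
and the two terms are orthogonal because the second has zero mean given $\Xi'$.

By (14), the Hermite expansion of $f_0$ has no terms of degree 0 or 1. Conditioning on $\Xi'$ multiplies the squared norm of the degree-$j$ component by $(u/t)^j$. Therefore
$$\frac1K\sum_{k=1}^K\mathbb Eg_k^2\le\frac{u^2}{t^2}\mathbb Ef_0^2+\frac1K\sum_{k=1}^K\mathbb Ef_k^2\le\max\Big\{\frac{u^2}{t^2},\frac1K\Big\}\mathbb Ef^2. \tag{15}$$

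On the other hand, $S+\Xi$ is the sum of $X_k+\Xi'$ and a vector independent of $(X_k,\Xi')$. So $\mathbb E[\psi|X_k,\Xi']$ is a function of $X_k+\Xi'$, and
$$g_k=w^T\mathbb E[\psi|X_k,\Xi']-w^T\mathbf J\Xi'$$
is the error of an estimate of $w^T\mathbf J\Xi'$ from $X_k+\Xi'$. Given their sum, $\Xi'$ and $X_k$ have the same conditional covariance. Hence $\mathbb Eg_k^2\ge w^T\mathbf J\mathbf M_k(u)\mathbf Jw$.

With (14) and (15), this gives
$$\min\{K,t^2/u^2\}\,\mathbf J\mathbf M(u)\mathbf J\preceq\mathbf J-t\mathbf J^2.$$
Multiply by $\mathbf J^{-1}$ on both sides. ∎

### B. Proof of Theorem 1(a)

For $1\le t\le K$, take $u=t^{1/3}$, $\mathbf M=\mathbf M(u)$ and $L=\min\{K/t,\,t^{1/3}\}$. Lemma 4 gives $t\mathbf J_t\preceq(\mathbf I+L\mathbf M)^{-1}$, so
$$\delta(t)\ge\overline{\rm tr}\,\big[L\mathbf M(\mathbf I+L\mathbf M)^{-1}\big]. \tag{16}$$

Let $\tilde Y_k=X_k+\sqrt uZ'$, with $Z'$ an independent copy of $Z$. Then
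$$I(X_k;X_k+Z)\le I(X_k;\tilde Y_k)+I(X_k;X_k+Z|\tilde Y_k)\le\frac{\mathbb E\|X_k\|^2}{2u}+\frac12\log\det(\mathbf I+\mathbf M_k(u)).$$
By concavity of $\log\det$,
$$r\le p/u+\overline{\rm tr}\log(\mathbf I+\mathbf M). \tag{17}$$

For $\lambda\ge0$, define
$$\varphi(\lambda)=\log(1+\lambda)-\frac\lambda{1+q},\qquad\chi(\lambda)=\min\{c,\lambda\}-\varphi(\lambda).$$
The function $\varphi$ has its unique maximum $c$ at $\lambda=q$, and $\varphi(\lambda)<\lambda$ for $\lambda>0$. So $\chi\ge0$, with zeros only at $0$ and $q$. Also
$$\min\{c,\lambda\}\le c\,\frac{L\lambda}{1+L\lambda}+\frac1L.$$
Thus (17) and (16) give, respectively, the two inequalities
$$c\theta-\frac pu+\frac{p-\overline{\rm tr}\,\mathbf M}{1+q}\ \le\ \overline{\rm tr}\,\varphi(\mathbf M)\ \le\ c\,\delta(t)+\frac1L-\overline{\rm tr}\,\chi(\mathbf M). \tag{18}$$
In particular, for $1\le t\le K$,
$$\delta(t)\ge\theta-\omega(t),\qquad\omega(t)=\frac1c\Big((1+p)t^{-1/3}+\frac tK\Big). \tag{19}$$
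Since $\int_1^K\omega(t)\,dt/t\le(3p+4)/c$, inequality (5) follows from (13). ∎

### C. Proof of Theorem 1(b)

We use two facts about the quadratic Wasserstein distance $\mathcal W$ between vectors with finite second moments.

**(F1)** If $V$ has an independent additive $\mathcal N(0,a^2\mathbf I)$ component, then $h(V')\le h(V)+(\sqrt d/a)\,\mathcal W(V,V')$. This is the HWI inequality for Lebesgue measure [18, Cor.20.13], together with the bound $d/a^2$ on the Fisher information of $V$.

**(F2)** If $G$ is Gaussian with nonsingular covariance at most $a^2\mathbf I$, then $\mathcal W(V,G)^2\le2a^2D(V\|G)$. This is Talagrand's inequality [19].

Suppose (b) is false. Then there are $\epsilon>0$ and a sequence of instances with $K\to\infty$, in which $d$, $b$ and the laws of the $X_k$ may vary, such that
$$\int_{t_0}^\infty\delta(t)\frac{dt}t<\theta\log\frac{Kq}{t_0}-\epsilon,\qquad t_0=\max\{b^{-2},t_*\}\in[t_*,b_0^{-2}]. \tag{20}$$
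All limits below are along this sequence. For large $K$, (20) forces $\theta>0$. Since $r\le\log(1+p)$, we have $0<c\theta\le\varphi(p)\le c$. So $\theta\le1$ and $p$ is bounded.

**Step 1: The summands nearly achieve capacity on a common subspace.** By (19) and (20), the nonnegative function $\delta-\theta+\omega$ has bounded integral against $dt/t$ on $[1,K]$. So some $t_1\in[K^{1/3},K^{2/3}]$ satisfies $\delta(t_1)\le\theta+O(1/\log K)$.

From now on, $u=t_1^{1/3}$ and $\mathbf M=\mathbf M(u)$. At $t=t_1$ both $u$ and $L$ diverge, so (18) gives
$$p-\overline{\rm tr}\,\mathbf M\to0,\qquad\overline{\rm tr}\,\chi(\mathbf M)\to0,\qquad\overline{\rm tr}\,\varphi(\mathbf M)-c\theta\to0. \tag{21}$$

Let $\boldsymbol\Pi$ project on the eigenspaces of $\mathbf M$ with eigenvalue above $q/2$. The function $\chi$ is continuous, vanishes only at $0$ and $q$, and grows linearly. So for every $\zeta>0$ there is $A_\zeta$ with $\min\{\lambda,|\lambda-q|\}\le\zeta+A_\zeta\chi(\lambda)$ for all $\lambda\ge0$. This gives the first limit in
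$$\overline{\rm tr}\,|\mathbf M-q\boldsymbol\Pi|\to0,\qquad\overline{\rm tr}\,|\boldsymbol\Sigma-q\boldsymbol\Pi|\to0,\qquad\overline{\rm tr}\,\boldsymbol\Pi-\theta\to0. \tag{22}$$
The second then follows from (21) and $\boldsymbol\Sigma\succeq\mathbf M$, and the third from (21) and $|\varphi'|\le1$.

Consequently $p=q\theta+o(1)$ and $r=\theta\log(1+q)+o(1)$. Let $G\sim\mathcal N(0,\mathbf I+q\boldsymbol\Pi)$ be independent of everything else, and put $\kappa_k=D(X_k+Z\,\|\,G)$. By (22),
$$\frac2{Kd}\sum_k\kappa_k=\log(1+q)\,\overline{\rm tr}\,\boldsymbol\Pi+\overline{\rm tr}\big[(\mathbf I+q\boldsymbol\Pi)^{-1}(\boldsymbol\Sigma-q\boldsymbol\Pi)\big]-r\ \to\ 0. \tag{23}$$

**Step 2: The sum fills this subspace at every fixed noise level $t>t_*$.** By (3), we can choose $\alpha\in(1/2,1)$ with $\alpha^2+\bar\alpha^2q<t$. Let
$$B=S+\sqrt{2\alpha-1}\,Z',\qquad \iota_k=I(X_k;B).$$
By independence,
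$$\sum_k\iota_k\le I(S;B)\le\frac d2\log\Big(1+\frac{Kp}{2\alpha-1}\Big).$$
Together with (23), this shows that some index $k$ has $\kappa_k+\iota_k=o(d)$. Fix it, and put $S'=S-X_k$ and $Y=X_k+Z$.

Since $2\alpha-1+\bar\alpha^2=\alpha^2$, we have the equality in law
$$S'+\alpha Y\ \overset{\rm law}=\ B-\bar\alpha Y. \tag{24}$$
We replace $Y$ by $G$ on both sides. On the left, (F1) and (F2) give
$$h(S'+\alpha G)\le h(S'+\alpha Y)+\sqrt{2(1+q)d\,\kappa_k}.$$

On the right, the conditional law of $Y$ given $B$ has average divergence $\kappa_k+I(Y;B)\le\kappa_k+\iota_k$ from the law of $G$. Couple it to $G$ by (F2), separately for each value of $B$. In this coupling $G$ is independent of $B$. Since $\bar\alpha\le\alpha$, (F1) gives
$$h(B-\bar\alpha Y)\le h(B-\bar\alpha G)+\sqrt{2(1+q)d\,(\kappa_k+\iota_k)}.$$

Finally, $S+\alpha G$ is a noisier observation of $S$ than $B$ is, so
$$h(S+\alpha G)-h(S'+\alpha G)=I(X_k;S+\alpha G)\le\iota_k.$$
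Combining these three inequalities with (24),
$$h(S+\alpha G)-h(B-\bar\alpha G)\le o(d). \tag{25}$$

Let $F(s)$ be the entropy of $S$ plus independent $\mathcal N(0,\alpha^2\mathbf I+s\boldsymbol\Pi)$ noise. The left side of (25) is $F(\alpha^2q)-F(\bar\alpha^2q)$. By de Bruijn's identity, $F'(s)=\frac12{\rm tr}(\boldsymbol\Pi\tilde{\mathbf J}_s)\ge0$, where $\tilde{\mathbf J}_s$ is the corresponding Fisher matrix. Adding independent noise decreases the Fisher matrix, so $\tilde{\mathbf J}_s\succeq\mathbf J_t$ for $s\le t-\alpha^2$. Hence
$$\big(\min\{\alpha^2q,\ t-\alpha^2\}-\bar\alpha^2q\big)\,{\rm tr}(\boldsymbol\Pi\mathbf J_t)\le o(d).$$
The first factor is a positive constant. Since $\mathbf I-t\mathbf J_t\succeq0$, it follows that
$$\delta(t)\ge\overline{\rm tr}\,\big[\boldsymbol\Pi(\mathbf I-t\mathbf J_t)\big]=\theta-o(1). \tag{26}$$

**Step 3: Integration.** Fix $Q>b_0^{-2}$, and split the integral in (20) at $Q$ and $K/Q$. By (26) and bounded convergence on $(t_*,Q]$,
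$$\int_{t_0}^Q\delta(t)\frac{dt}t\ge\theta\log\frac Q{t_0}-o(1).$$
By (19),
$$\int_Q^{K/Q}\delta(t)\frac{dt}t\ge\theta\log\frac K{Q^2}-\frac{3(1+p)Q^{-1/3}+Q^{-1}}c.$$
For $t\ge K/Q$ and large $K$ we have $t^2/u^2\ge K$, because $u\le K^{2/9}$. Lemma 4 then gives $\delta(t)\ge\overline{\rm tr}\,[K\mathbf M(t\mathbf I+K\mathbf M)^{-1}]$. So, by (22),
$$\int_{K/Q}^\infty\delta(t)\frac{dt}t\ge\overline{\rm tr}\log(\mathbf I+Q\mathbf M)\ge\theta\log(Qq)-o(1).$$
The three bounds add up to $\theta\log(Kq/t_0)-O(Q^{-1/3})-o(1)$. For large enough $Q$ this contradicts (20). ∎
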